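# A REGULARITY THEOREM FOR SHORTEST PATHS IN SUBANALYTIC SETS AND FOR OPTIMAL CONTROL PROBLEMS WITH NONSMOOTH FIRST ORDER STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a shortest path in an arbitrary closed subanalytic subset of $\mathbb R^n$, parametrized by arc length, is analytic outside a countable compact set of times whose derived set of order $(n+1)(n+2)$ is finite. This is a special case of a theorem on minimizers, with bounded control, of problems with state and mixed constraints and subanalytic data. The state constraint set is only assumed closed, and the cost may contain a Lipschitz potential. Neither needs convexity, smoothness or a constraint qualification, but both may involve only time and those states whose velocities are controls. The other data are $C^{1,1}$. In the control, the dynamics are affine, the cost is strongly convex and the mixed constraints are convex. The mixed constraints must be solvable, with independent gradients, in the remaining controls, and the remaining states are free at the final time. The conclusion can fail for normal extremals of the nonsmooth maximum principle, and for minimizers when the nonsmooth data depend on all the states. We do not decide whether the exceptional set is always finite.

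**Mathematics Subject Classification.** 49N60, 49K15, 32B20, 53C22.

*Keywords and phrases.* Optimal control, state and mixed constraints, regularity of minimizers, subanalytic sets, geodesics.

## 1. INTRODUCTION

In applications of the maximum principle to constrained problems, one divides the time interval into arcs on which the same constraints are active and solves smooth equations on each arc. The principle itself does not say that such arcs exist, or that they fill most of the interval. That is a question about the regularity of minimizers.

Necessary conditions are available in great generality. Since the work of Vinter and Pappas [18], they cover state constraints $h(t,x)\le0$ with $h$ merely Lipschitz in $x$. Biswas and de Pinho [4] combined such constraints with the mixed constraints of [8]; see also [6]. A Lipschitz function can describe any closed set, including sets with re-entrant edges, cusps and pieces of different dimensions.

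Results on the arc structure mostly concern smooth constraints. Under independence conditions, Hager [11] proved Lipschitz continuity of optimal controls, and Bonnans and Hermant [7] analysed arcs and junctions. Junctions can accumulate at constraints of higher order [16]; see [12] for a recent case study. In the absence of state constraints, Sussmann [17] obtained optimal controls that are analytic on an open dense set when the data are analytic. Boarotto and Sigalotti [5] showed that time optimal controls of generic single input affine systems have only finitely many levels of accumulation of switchings.

Little is known for a general nonsmooth constraint, even when the cost is length. A shortest path around a $C^\infty$ obstacle may touch it on a Cantor set [2], whereas an analytic hypersurface produces finitely many switchings [1]. Shortest paths in a subanalytic set have a well defined direction at each point [3]. To our knowledge, a Cantor set of singular times has not been excluded for them, even in semialgebraic sets.

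We exclude it here, for a class of problems with state and mixed constraints that contains the shortest path problem in every closed subanalytic set. The singular times of a minimizer form a countable set, and the number of levels of accumulation is bounded in terms of the dimension alone. This cannot be deduced from the maximum principle of [4]: in our class, every closed set containing the endpoints is the contact set of a normal extremal.

The proof is a descent on dimension along successive derived sets, in the spirit of [5]. Each step rests on an energy estimate. Suppose that a minimizer meets a stratum of the constraint set at a convergent sequence of times. We compare it with an extremal of that stratum and show that, in a generic situation, their relative energy is almost conserved. This energy vanishes at the limit time. A short excursion from the stratum with so little energy costs more than staying in the stratum, so no excursion occurs. The variations that we need come from the Lipschitz stratifications of Mostowski [14] and Parusiński [15].

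Allowing an arbitrary constraint set restricts the dynamics. The nonsmooth data may involve only the states whose velocities are controls, and an example shows that this restriction cannot simply be dropped. Our hypotheses on the mixed and endpoint constraints are also stronger than those of [4].

Section 2 sets out the problem. Section 3 constructs the vector fields that we need. Section 4 states the main theorem, with corollaries and examples, and Section 5 proves it.

**Notation:** $B$ is the closed unit ball of any Euclidean space. Subscripts denote partial derivatives, and $C$ is a constant that may change from line to line. For closed $\Sigma\subset\mathbb R$ we put $\Sigma^{(0)}=\Sigma$ and let $\Sigma^{(i+1)}$ be the set of accumulation points of $\Sigma^{(i)}$. If some $\Sigma^{(i)}$ is finite, then $\Sigma$ is countable.

*Definable* means globally subanalytic; see [9] for the facts that follow. Bounded subanalytic sets are definable, as are restrictions of continuous subanalytic functions to compact boxes. Definability is preserved by Boolean operations, projections, closure and differentiation. A property holds at *generic* points of a compact definable set $V\ne\emptyset$ if it holds outside a compact definable subset of smaller dimension, where $\dim\emptyset=-1$. Suppose that finitely many definable maps on $V$ and definable subsets of $V$ are given. Near a generic point, $V$ is then an analytic manifold, the maps are analytic, and each subset is either empty or all of $V$.

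## 2. PROBLEM AND ASSUMPTIONS

The state is $x=(y,w)\in\mathbb R^m\times\mathbb R^d$, with $n=m+d$, and the control is $u=(v,r)\in\mathbb R^m\times\mathbb R^{m'}$. We study

$$
(P)\quad\left\{\begin{array}{ll}
\text{Minimize } l(w(t_1))+\displaystyle\int_{t_0}^{t_1}\big[L(t,x(t),u(t))+W(t,y(t))\big]\,dt\\[2mm]
\text{subject to}\\
\dot y(t)=v(t),\quad \dot w(t)=f(t,x(t),u(t))&\text{a.e.},\\
g(t,x(t),u(t))\le0&\text{a.e.},\\
(t,y(t))\in X&\text{for all }t,\\
x(t_0)=x_0,\quad y(t_1)=y_1.
\end{array}\right.
$$

Any of $w$, $r$ and $g$ may be absent. A process $(x,u)$ is *admissible* if $x$ is absolutely continuous, $u$ is essentially bounded and the constraints hold.

**Definition 2.1.** An admissible process $(x^*,u^*)$ is a *local $W^{1,1}$-minimum* if, for some $\varepsilon>0$, no admissible process with $\|\dot x-\dot x^*\|_1\le\varepsilon$ has a smaller cost.

All functions are defined on the whole space, and we assume the following.

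**[H1]** The set $X\subset\mathbb R\times\mathbb R^m$ is closed and subanalytic. The function $W$ is locally Lipschitz and subanalytic.

**[H2]** The functions $l,L,f,g$ are subanalytic and have locally Lipschitz first derivatives. The map $f$ is affine in $u$, and each component of $g$ is convex in $u$. For each compact set of points $(t,x)$ there is $\alpha>0$ such that $L(t,x,u)-\alpha|u|^2$ is convex in $u$.

**[H3]** For each $(t,x,v)$ the set $\{r:g(t,x,v,r)\le0\}$ is nonempty. At each of its points, the gradients in $r$ of the active components of $g$ are linearly independent.

Assumption [H1] covers $h(t,y)\le0$ for every continuous subanalytic $h$, and thus every closed set described by finitely many polynomial equations and inequalities. The set $X$ may have empty interior. We call the constraint *first order* because it involves only $y$, whose velocity is a control. The two parts of [H3] are stronger versions of the hypotheses [N] and [H3] of [4].

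## 3. AUXILIARY RESULTS

We use the existence of Lipschitz stratifications in the following form ([15], Sect. 1; the notion is due to [14]).

**Theorem 3.1.** *Let $F\subset\mathbb R^N$ be the union of finitely many compact definable sets $F_i$. There are compact definable sets $\emptyset=F^{-1}\subset F^0\subset\dots\subset F^N=F$ and a constant $C_0$ with the following properties.*

a) *$F^j\setminus F^{j-1}$ is empty or an analytic submanifold of dimension $j$. Its connected components are called strata, and each $F_i$ is a union of strata.*

b) *Let $F^{j-1}\subset G\subset F^j$. A vector field on $G$ that is tangent to the strata, with supremum norm and Lipschitz constant at most $\kappa$, extends to a field on $F$ that is tangent to the strata and has Lipschitz constant at most $C_0\kappa$.*

We need fields that are also definable. They are produced by the projection construction of [14].

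**Lemma 3.2.** *In the setting of Theorem 3.1 there are finitely many definable Lipschitz fields $Z_j$ on $\mathbb R^N$ that are tangent to the strata and span the tangent space of every stratum at every point. The local flow of any combination of them with Lipschitz coefficients preserves each $F_i$.*

*Proof.* Let $P_q$ be the orthogonal projection onto the tangent space at $q$ of the stratum through $q$. Fix $j$ and put $\varrho(q)=\min\{1,\operatorname{dist}(q,F^{j-1})\}$.

Let $q,q'\in F^j\setminus F^{j-1}$ and let $e$ be a unit tangent vector at $q$. Apply b) to the field equal to $\varrho(q)e$ at $q$ and to $0$ on $F^{j-1}$. This gives $\varrho(q)|e-P_{q'}e|\le C_0|q-q'|$. The two tangent spaces have the same dimension, so
$$\varrho(q)\,|P_q-P_{q'}|\le C_0|q-q'|.\tag{3.1}$$

Let $Z$ be a definable Lipschitz field on $\mathbb R^N$, tangent to the strata in $F^{j-1}$. By b), its restriction to $F^{j-1}$ has a tangent Lipschitz extension $Z^1$ to $F$, and $|Z-Z^1|\le C\varrho$ on $F$. By (3.1), the field
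$$P_qZ(q)=Z^1(q)+P_q\big(Z(q)-Z^1(q)\big)$$
is Lipschitz on $F^j$. It is also definable. Extend each of its components $\phi$ to $\mathbb R^N$ by the formula $\inf_{q'\in F^j}\{\phi(q')+C|q-q'|\}$. The result is a definable Lipschitz field, tangent to the strata in $F^j$ and equal to $Z$ on $F^{j-1}$.

Start from $\varrho e_i$, where $e_i$ is a coordinate vector, and perform this step for $j,j+1,\dots,N$. The final field is tangent to all strata and equals $\varrho(q)P_qe_i$ on $F^j\setminus F^{j-1}$. Taking all $i$ and $j$ gives the required family.

Finally, by tangency and uniqueness, a trajectory of a Lipschitz combination that meets a stratum stays in it for a short time in both directions. The set of times that it spends in $F_i$ is therefore both open and closed. $\square$

In the next two lemmas $V$ is a nonempty compact definable set.

**Lemma 3.3.** *Let $\Phi$ be a definable Lipschitz map on $V\times B$ with $\Phi(z,0)=0$. For generic $z_0\in V$ there is $C$ such that*
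$$|\Phi(z,\lambda)-\Phi(z',\lambda)|\le C|z-z'|\,|\lambda|\tag{3.2}$$
*for all $z,z'\in V$ near $z_0$ and all $\lambda\in B$.*

*Proof.* Apply Lemma 3.2 to the graph of $\Phi$ and its subset $V\times\{0\}\times\{0\}$. For generic $z_0$, this subset coincides with a stratum near $(z_0,0,0)$. Let $z$ be near $z_0$ and let $e\in T_zV$ be a unit vector. Then $(e,0,0)$ is a combination of the vectors $Z_j(z,0,0)$ with uniformly bounded coefficients.

At $(z,\lambda,\Phi(z,\lambda))$, the same combination is tangent to the graph and differs from $(e,0,0)$ by $O(|\lambda|)$. Since $\Phi$ is Lipschitz, we get $|\Phi_z(z,\lambda)e|\le C|\lambda|$ wherever $\Phi$ is differentiable, hence almost everywhere. Integration in a chart of $V$, and continuity, give (3.2). $\square$

**Lemma 3.4.** *Let $F_1,F_2\subset V\times\mathbb R^q$ be compact and definable. A generic $z_0\in V$ has the following property. For every Lipschitz field $Y$ tangent to $V$ near $z_0$, there is a Lipschitz map $\Theta$ into $\mathbb R^q$, defined near $(z_0,0)$ in $V\times\mathbb R^q$, such that $\Theta(z,0)=0$, $\Theta$ satisfies (3.2), and the local flow of $(Y(z),\Theta(z,\lambda))$ preserves $F_1$ and $F_2$.*

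*Proof.* Apply Lemma 3.2 to $F_1$, $F_2$, $V\times B$ and $V\times\{0\}$. Write $Z_j=(Z_j',Z_j'')$, with $Z_j''\in\mathbb R^q$. Then $Z_j''(z,0)=0$ on $V$. For generic $z_0$, the maps $Z_j''$ satisfy (3.2) and the vectors $Z_j'(z_0,0)$ span $T_{z_0}V$.

For $(z,\lambda)$ near $(z_0,0)$, the vectors $Z_j'(z,\lambda)$ lie in $T_zV$, and they span it by continuity. Hence $Y(z)=\sum_jc_j(z,\lambda)Z_j'(z,\lambda)$ with Lipschitz coefficients $c_j$. Take $\Theta=\sum_jc_jZ_j''$. It satisfies (3.2) because the $Z_j''$ do and $|Z_j''|\le C|\lambda|$. $\square$

## 4. REGULARITY OF MINIMIZERS FOR (P)

Fix a finite family $\mathcal S$ of subanalytic subsets of the $(t,x,u)$-space. It may consist, for instance, of the sets where the various constraints are active.

A time in $(t_0,t_1)$ is *regular* for $(x^*,u^*)$ if it has a neighbourhood on which, after a change of $u^*$ on a null set, both of the following hold:

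- $x^*$ and $u^*$ are analytic;
- for each $S\in\mathcal S$, the point $(t,x^*(t),u^*(t))$ is always in $S$ or never in $S$.

The other times in $[t_0,t_1]$ form a compact set $\Sigma$, the *singular set*.

**Theorem 4.1.** *Assume* [H1]–[H3] *and let $(x^*,u^*)$ be a local $W^{1,1}$-minimum for $(P)$. Then $\Sigma^{(N)}$ is finite for*
$$N=(m+1)(m+2d+2)\le(n+1)(n+2).$$
*In particular, $\Sigma$ is countable.*

The bound does not depend on $X$, on the number of constraints or on $\mathcal S$. The minimizer need not be unique.

**Corollary 4.2.** *Let $X_0\subset\mathbb R^n$ be closed and subanalytic. A shortest path in $X_0$, parametrized by arc length, is analytic outside a compact countable set whose derived set of order $(n+1)(n+2)$ is finite.*

*Proof.* By the Cauchy–Schwarz inequality, the path minimizes $\int|\dot y|^2dt$ among arcs in $X_0$ with the same endpoints. Apply Theorem 4.1 with $X=\mathbb R\times X_0$. $\square$

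A mixed constraint that acts on $v$ itself can be treated in the minimum time problem.

**Corollary 4.3.** *Let $G(y,v)$ be an analytic scalar function such that $G_{vv}$ is positive definite, $G(y,0)<0$, and $\{v:G(y,v)\le0\}$ is bounded for each $y$. The conclusion of Corollary 4.2 holds for every arc that joins two points in minimum time subject to $y\in X_0$ and $G(y,\dot y)\le0$.*

*Proof.* Let $j(y,\cdot)$ be the gauge of $\{v:G(y,v)\le0\}$. The function $j$ is subanalytic, and analytic for $v\ne0$. By homogeneity and the positive curvature of the boundary of this set, $L=j^2$ satisfies [H2].

Let $T$ be the minimum time. Every Lipschitz arc in $X_0$ with the given endpoints has $\int j\,dt\ge T$, since it becomes feasible when parametrized by $j$-length. If it is defined on $[0,T]$, then $\int j^2dt\ge T$. The optimal arc has $j\le1$, so it minimizes $\int_0^Tj^2dt$. $\square$

For the next two examples, let $\mathcal C\subset[0,1]$ be any closed set containing $0$ and $1$. Put $\rho=0$ on $\mathcal C$, and $\rho(t)=(t-a)(b-t)$ on each component $(a,b)$ of its complement.

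**Example 4.4 (extremality is not enough).** Take $n=m=2$, $e=(1,1)$, and
$$L=\tfrac12|v|^2,\qquad W=-2\langle e,y\rangle,\qquad h(y)=y^1-2|y^2|\le0,\qquad y(0)=y(1)=0,$$
where $y=(y^1,y^2)$. Assumptions [H1]–[H3] hold. With a large ball as control set, the normal form of Theorem 4.1 in [4] reads
$$q=\dot y,\qquad dq=-2e\,dt+\gamma\,d\mu,\qquad \gamma\in\partial^>h(y),$$
with $\mu\ge0$ supported on the contact set. Here $\partial^>h(0)=\{1\}\times[-2,2]$, which contains $e$ and does not contain $0$.

The function $\rho+t^2$ is convex, and it is affine on each gap of $\mathcal C$. Its second derivative $\mu$ is thus a nonnegative measure supported on $\mathcal C$. So $y=\rho e$ is a normal extremal, with $\gamma=e$. Since $h(y)=-\rho$, its contact set is exactly $\mathcal C$.

**Example 4.5 (the nonsmooth data cannot depend on $w$).** Take $\dot y=v$ and $\dot w=y$ on $[0,1]$, with zero endpoint values for both states. Impose the state constraint $w\ge0$, $|y|\le4w^{3/4}$. On this convex set define
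$$S=\frac{y^3}{4w}-8yw^{3/4},\qquad W=S_y^2+2yS_w=\frac{y^4}{16w^2}-\frac{24y^2}{w^{1/4}}+64w^{3/2},$$
with value $0$ at the origin. There $S$ is $C^1$, and $W$ is semialgebraic and locally Lipschitz. Along admissible arcs,
$$v^2+W=(v-S_y)^2+2\frac{dS}{dt}.$$
The arc $w=\rho^4$, $y=\dot w$ is admissible and satisfies $v=S_y$ a.e. It is therefore a global minimizer. Since $S=0$ when $y=0$, it remains one if $w(1)$ is left free. When $\mathcal C$ is a Cantor set, this minimizer is analytic at no point of $\mathcal C$.

**Remark 4.6.** We do not know whether $\Sigma$ is always finite under [H1]–[H3]. A positive answer would imply the non-oscillation conjecture for analytic gradient flows (see [10]), a strengthening of the gradient conjecture proved in [13].

Indeed, let $\phi$ be analytic near $\varepsilon B$, and let $q:[0,\infty)\to\varepsilon B$ solve $\dot q=-\nabla\phi(q)$. On $X=\{0\le t\le1,\ |y|\le\varepsilon t^2\}$ put
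$$S=t^3\big(|y/t^2|^2+\phi(y/t^2)\big),\qquad W=\tfrac12|S_y|^2+S_t.$$
Then $W$ is Lipschitz and definable on $X$, and it extends to the whole space with these properties. We have $\frac12|v|^2+W=\frac12|v-S_y|^2+dS/dt$. The arc $y(t)=t^2q(-\log t)$ solves $\dot y=S_y$, so it is a minimizer. Finiteness of $\Sigma$ for every $\mathcal S$ would force $q$ to enter and leave each subanalytic set only finitely often.

## 5. PROOF OF THEOREM 4.1

We first eliminate $r$ and the mixed constraints. We then compare $y^*$ with the extremals of a stratum of $X$ and prove the energy estimate. The descent on dimension comes last. After intersecting $X$ with a large box, we may assume that it is compact.

Let $\psi\in\mathbb R^d$, $\omega=(w,\psi)$ and $\theta=(t,y,v,\omega)$. Put
$$\mathcal L(\theta,r,\gamma)=L+\langle\psi,f\rangle+\langle\gamma,g\rangle,\qquad \ell(\theta)=\min_r\{L+\langle\psi,f\rangle:g\le0\}.$$
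The following lemma is of a standard kind; compare [11].

**Lemma 5.1.** *The minimizer $\hat r(\theta)$ and its multiplier $\hat\gamma(\theta)$ are unique, locally Lipschitz and subanalytic. Moreover $\nabla\ell=\mathcal L_\theta(\theta,\hat r,\hat\gamma)$ is locally Lipschitz, and $\ell-\alpha|v|^2$ is convex in $v$.*

*Proof.* By [H3] there is a strictly feasible point, and it stays feasible for nearby $\theta$. Together with strong convexity and independence, this gives existence, uniqueness and continuity of $\hat r$ and $\hat\gamma$. They are characterized by the Kuhn–Tucker conditions, so they are subanalytic.

Let $\delta$ denote the increment between two parameters near a given one. The equation $\mathcal L_r=0$ and independence give $|\delta\gamma|\le C(|\delta\theta|+|\delta r|)$. Complementarity gives $\langle\delta\gamma,\delta g\rangle\ge0$, and $\delta g=g_r\delta r+O(|\delta\theta|+|\delta r|^2)$. By strong convexity,
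$$2\alpha|\delta r|^2\le C|\delta\theta||\delta r|-\langle\delta\gamma,g_r\delta r\rangle\le C(|\delta\theta|+|\delta r|)(|\delta\theta|+|\delta r|^2).$$
Since $\delta r$ is small, this yields $|\delta r|+|\delta\gamma|\le C|\delta\theta|$.

Differentiating $\ell=\mathcal L(\theta,\hat r,\hat\gamma)$ gives the formula for $\nabla\ell$ almost everywhere. Its right side is continuous, so it holds everywhere. The last assertion holds because partial minimization preserves convexity. $\square$

With $y^*$ held fixed, $(w^*,r^*)$ solves a problem with regular mixed constraints, no state constraint and a free right endpoint. The maximum principle for such problems [8] holds in normal form. It gives an absolutely continuous $\psi$ and a measurable $\gamma\ge0$ such that, along the process,
$$-\dot\psi=\mathcal L_w,\qquad \mathcal L_r=0,\qquad\langle\gamma,g\rangle=0,\qquad\psi(t_1)=\nabla l(w^*(t_1)).$$
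By convexity, $r^*=\hat r$ and $\gamma=\hat\gamma$. Hence $\omega(t)=(w^*(t),\psi(t))$ is Lipschitz and
$$\dot\omega=\Omega(t,y^*,\dot y^*,\omega),\qquad\Omega:=(\ell_\psi,-\ell_w).\tag{5.1}$$

Call a Lipschitz arc $y$ a *competitor* if its graph lies in $X$ and it has the same endpoints as $y^*$. With the function $\omega$ just defined, put
$$I(y)=\int_{t_0}^{t_1}\big[\ell(t,y,\dot y,\omega)+W(t,y)\big]dt,\qquad D(y)=\|\dot y-\dot y^*\|_1,$$
$$D_0(y)=\max_t\Big|\int_{t_0}^t\big[\ell_\psi(\tau,y,\dot y,\omega)-\ell_\psi(\tau,y^*,\dot y^*,\omega)\big]d\tau\Big|.$$

**Proposition 5.2.** *Given $R$, there is $C$ such that every competitor with $|\dot y|\le R$ and $D(y)$ small enough satisfies*
$$I(y^*)\le I(y)+CD_0(y)D(y),\qquad D_0(y)\le CD(y).\tag{5.2}$$

*Proof.* The second inequality holds because $\ell_\psi$ is locally Lipschitz. Solve $\dot w=\ell_\psi(t,y,\dot y,w,\psi)$ with $w(t_0)=w^*(t_0)$, and put $\delta w=w-w^*$. By Gronwall's lemma the solution exists on $[t_0,t_1]$, with $\|\delta w\|_\infty\le CD_0$ and $\|\delta\dot w\|_1\le CD$. Taking $r=\hat r(t,y,\dot y,w,\psi)$ gives an admissible process close to the minimizer.

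Along this process, $L=\ell-\langle\psi,\dot w\rangle$. Integrate by parts and use the conditions on $\psi$. The increase in cost, which is nonnegative, equals
$$\int_{t_0}^{t_1}\big[\ell(t,y,\dot y,w,\psi)-\ell^*-\langle\ell_w^*,\delta w\rangle+W(t,y)-W^*\big]dt+O(D_0^2),$$
where a star denotes evaluation along the minimizer. Expanding $\ell$ in $w$ shows that this is $I(y)-I(y^*)+O(D_0D)$. $\square$

We now stratify $X$. Apply Lemma 3.2 to the graph of $W$ over $X$. The projection of this graph onto $X$ is bi-Lipschitz. It therefore carries the filtration to a filtration $X^0\subset\dots\subset X^{m+1}=X$ whose strata are analytic manifolds on which $W$ is analytic.

Fix a stratum $M$ of dimension $k+1\ge1$ and put $T_M=\{t:(t,y^*(t))\in M\}$. Fix a time $t^\circ\in(t_0,t_1)$ that is a nonisolated point of $T_M$. Since $y^*$ is Lipschitz, $M$ has a tangent vector at $(t^\circ,y^*(t^\circ))$ with nonzero time component. Near this point, $M$ is thus given by $y=\varphi(t,\xi)$, where $\varphi$ is analytic and $\xi=\Pi y$ consists of $k$ coordinates of $y$.

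Near the corresponding point of the graph, the $(t,\xi)$-components of the fields $Z_j$ span $\mathbb R^{1+k}$. For $1\le i\le k$, form a Lipschitz combination whose $(t,\xi)$-component is $(0,e_i)$. Evaluate it at $(t,y,W(t,y))$ and write the result as $(0,\zeta_i(t,y),\varpi_i(t,y))$. The flow of $(0,\zeta_i)$ preserves $X$, and the derivative of $W$ along this flow on $X$ is $\varpi_i$. Let $\zeta$ be the matrix with columns $\zeta_i$. Then $\zeta$ and $\varpi$ are Lipschitz, and
$$\zeta=\varphi_\xi,\qquad\varpi=\nabla_\xi\big[W(t,\varphi(t,\xi))\big]\qquad\text{on }M.\tag{5.3}$$

We work on a small compact interval $J$ centred at $t^\circ$. Put $p(t)=\ell_v(t,y^*,\dot y^*,\omega)$.

**Lemma 5.3.** *Near $J$, the function $\pi=(\zeta^*)^\top p$ has a Lipschitz representative, and*
$$\dot\pi=(\dot\zeta^*)^\top p+(\zeta^*)^\top\ell_y^*+\varpi^*.\tag{5.4}$$

*Proof.* Let $\chi$ be a test function supported near $J$. Move $y^*(t)$ along the flow of $\zeta_i(t,\cdot)$ for the time $\varepsilon\chi(t)$. This gives a competitor $y_\varepsilon$. The functions $(y_\varepsilon-y^*)/\varepsilon$ are uniformly Lipschitz and converge uniformly to $\chi\zeta_i^*$, so their derivatives converge weakly$^*$ in $L^\infty$. The error in (5.2) is $O(\varepsilon^2)$. Using both signs of $\varepsilon$, we get
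$$\int\Big[\Big\langle p,\frac d{dt}(\chi\zeta_i^*)\Big\rangle+\chi\big(\langle\ell_y^*,\zeta_i^*\rangle+\varpi_i^*\big)\Big]dt=0,$$
which is (5.4). The right side of (5.4) is bounded. $\square$

We thus have a Lipschitz curve
$$z(t)=(t,\Pi y^*(t),\pi(t),\omega(t))\in\mathbb R^{1+2k+2d}.$$
Let $V_0$ be a compact box containing $z(J)$, with $(t,\xi)$ in the domain of $\varphi$.

For $z=(t,\xi,\pi,\omega)$ near $V_0$, strong convexity shows that the equation
$$\pi=\varphi_\xi^\top\ell_v(t,\varphi,\varphi_t+\varphi_\xi\dot\xi,\omega)$$
determines $\dot\xi$ as a definable Lipschitz function of $z$. Put
$$\mathbf y(z)=\varphi(t,\xi),\quad \mathbf v(z)=\varphi_t+\varphi_\xi\dot\xi,\quad\boldsymbol\theta(z)=(t,\mathbf y,\mathbf v,\omega),\quad\mathbf p(z)=\ell_v(\boldsymbol\theta(z)).$$
The Euler–Lagrange equation of $\ell+W$ on $M$, coupled with (5.1), is then a system $\dot z=Y(z)$ with $Y$ definable and Lipschitz.

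Fix $a\in T_M\cap J$ and let $\tilde z$ solve this system with $\tilde z(a)=z(a)$. A tilde denotes evaluation along $\tilde z$. By (5.3), the Euler–Lagrange equation reads
$$\tilde\zeta^\top(\tilde\ell_y-\dot{\tilde p})+\tilde\varpi=0.\tag{5.5}$$
For $\vartheta=(\eta,\nu,\beta)$ define
$$K(t,\vartheta)=\ell(t,\tilde y+\eta,\tilde v+\nu,\tilde\omega+\beta)-\tilde\ell-\langle\tilde\ell_y,\eta\rangle-\langle\tilde p,\nu\rangle-\langle\tilde\ell_\omega,\beta\rangle,$$
$$U(t,\eta)=W(t,\tilde y+\eta)-W(t,\tilde y)+\langle\tilde\ell_y-\dot{\tilde p},\eta\rangle.$$
For bounded $\vartheta$ we have $|K|\le C|\vartheta|^2$, $|K_\vartheta|\le C|\vartheta|$ and $|U|\le C|\eta|$. Also, $K_\vartheta$ is Lipschitz and $K-\alpha|\nu|^2$ is convex in $\nu$. By (5.3), (5.5) and Taylor's formula in $\xi$,
$$|U(t,\eta)|\le C|\eta|^2\qquad\text{if }(t,\tilde y+\eta)\in M\text{ and }\eta\text{ is small}.\tag{5.6}$$

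From now on, unless other arguments are shown, we take
$$\eta=y^*-\tilde y,\qquad\nu=\dot\eta,\qquad\beta=\omega-\tilde\omega.$$
Then $\eta(a)=0$, $\beta(a)=0$ and $|\dot\beta|\le C|\vartheta|$. For any competitor $y$, the integrand of $I$ near $a$ is
$$K(t,y-\tilde y,\dot y-\tilde v,\beta)+U(t,y-\tilde y)+\frac d{dt}\langle\tilde p,y-\tilde y\rangle$$
plus a function of $t$ that does not depend on $y$. So we may use $K+U$ as the integrand when we compare arcs that differ only near $a$.

For $b\in T_M$ near $a$, with $b\ne a$, let $\Delta$ be the interval with endpoints $a$ and $b$, and put
$$s=|b-a|,\qquad A=\int_\Delta|\nu|\,dt,\qquad Q=\int_\Delta|\nu|^2dt.$$
Then $A^2\le sQ$, and Gronwall's lemma gives $|\eta|+|\beta|\le CA$ on $\Delta$. The constants below do not depend on $b$.

**Lemma 5.4.** *There is $c_0>0$ such that, for $b\in T_M$ close to $a$,*
$$c_0Q+\int_\Delta U\,dt\le CA(A+s).\tag{5.7}$$
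*Consequently $Q\le Cs^3$ and $|z(b)-\tilde z(b)|\le Cs^2$. Suppose in addition that, for $t,t'$ near $a$ and bounded $\vartheta$,*
$$|K_\vartheta(t,\vartheta)-K_\vartheta(t',\vartheta)|\le C|t-t'|\,|\vartheta|.\tag{5.8}$$
*Then the right side of (5.7) may be replaced by $CA^2$.*

*Proof.* Put $e=\pi-(\zeta^*)^\top\tilde p$. This function is Lipschitz, vanishes at $a$, and equals $(\zeta^*)^\top K_\nu$ a.e. Subtracting (5.5) from (5.4) gives $|\dot e|\le C|\vartheta|$. Hence
$$|e|\le CA\ \text{ on }\Delta,\qquad|z(b)-\tilde z(b)|\le CA.\tag{5.9}$$

Let $\delta=\Pi\eta(b)/(b-a)$. It is bounded, and $s|\delta|\le A$. The arc
$$\bar y(t)=\varphi\big(t,\tilde\xi(t)+(t-a)\delta\big),\qquad t\in\Delta,$$
has its graph in $M$ and agrees with $y^*$ at $a$ and $b$. Put $\bar\eta=\bar y-\tilde y$, $\bar\nu=\dot{\bar\eta}$ and $c=\varphi_\xi(a,\tilde\xi(a))\delta$. Then
$$|\bar\eta|+|\bar\nu-c|\le CA,\qquad|\delta|\le|c|\le CA/s,\qquad\int_\Delta(\nu-\bar\nu)\,dt=0.\tag{5.10}$$

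We first bound $\nu$ in terms of $\nu-\bar\nu$. We have $|\zeta^*\delta-c|\le Cs|c|$ on $\Delta$, so (5.9) gives
$$\langle K_\nu,c\rangle\le C|c|(A+s|\nu|).$$
Comparing $K_\nu(t,\vartheta)$ with $K_\nu(t,0,c,0)$ and using strong convexity gives
$$\langle K_\nu,c\rangle\ge2\alpha|c|^2-C|c|(|\nu-c|+A).$$
Thus $|c|\le C(|\nu-c|+A+s|\nu|)$. For small $s$ it follows that $|\nu|\le C(|\nu-\bar\nu|+A)$ a.e. on $\Delta$. Square, integrate and use $sA^2\le s^2Q$ to obtain
$$Q\le C\int_\Delta|\nu-\bar\nu|^2dt.\tag{5.11}$$

Now replace $y^*$ by $\bar y$ on $\Delta$. This competitor has $D\le CA$. By (5.2) and (5.6),
$$\int_\Delta\big[K(t,\eta,\nu,\beta)+U\big]dt\le\int_\Delta K(t,\bar\eta,\bar\nu,\beta)\,dt+CA^2\le\int_\Delta K(t,\eta,\bar\nu,\beta)\,dt+CA^2.$$
Strong convexity in $\nu$ yields
$$\alpha\int_\Delta|\nu-\bar\nu|^2dt+\int_\Delta U\,dt\le CA^2-\int_\Delta\langle K_\nu(t,\eta,\bar\nu,\beta),\nu-\bar\nu\rangle\,dt.$$
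By (5.10), we may subtract the constant vector $K_\nu(a,0,c,0)$ from the first factor in the last integral. The difference is $O(A+s)$ in general. Under (5.8) it is $O(A+s|c|)=O(A)$. Since $\int_\Delta|\nu-\bar\nu|\,dt\le CA$, both forms of (5.7) follow from (5.11).

Finally, $U\ge-CA$ on $\Delta$, so (5.7) gives $Q\le CsA\le Cs^{3/2}Q^{1/2}$ for small $s$. Hence $Q\le Cs^3$ and $A\le Cs^2$, and (5.9) completes the proof. $\square$

The next proposition is the main step.

**Proposition 5.5.** *Every nonempty compact definable $V\subset V_0$ has a compact definable subset $V'$ of smaller dimension with the following property. If $a,b_j\in T_M\cap J$, $b_j\to a$, $b_j\ne a$, $z(b_j)\in V$ and $z(a)\notin V'$, then $b_j\notin\Sigma$ for all large $j$.*

*Proof.* **Step 1: choice of $V'$.** Remove from $V$ a compact definable set of smaller dimension so that the rest is an analytic manifold and, on each of its components:

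- the maps $Y$, $\boldsymbol\theta$, $\nabla\ell\circ\boldsymbol\theta$ and $\hat r\circ\boldsymbol\theta$ are analytic;
- for each $S\in\mathcal S$, the point $(t,\mathbf y,w,\mathbf v,\hat r\circ\boldsymbol\theta)$ is always in $S$ or never in $S$;
- $Y$ is tangent to $V$ everywhere or nowhere.

Let $V^\circ$ be the union of the components on which $Y$ is tangent. For $z\in V^\circ$ put
$$\mathbf U(z,\eta)=W(t,\mathbf y+\eta)-W(t,\mathbf y)+\langle\ell_y(\boldsymbol\theta)-\mathbf p_zY,\eta\rangle.$$
The derivative $\mathbf p_zY$ is bounded because $\mathbf p$ is Lipschitz. Define the compact definable sets
$$F_1=\operatorname{cl}\{(z,\eta,\mathbf U(z,\eta)):z\in V^\circ,\ \eta\in B,\ (t,\mathbf y+\eta)\in X\},\qquad F_2=V\times B\times\{0\}.$$
Taking the closure adds no points over $V^\circ$.

Let $V'$ consist of the set already removed, the exceptional set of Lemma 3.4 for $F_1,F_2$, and the exceptional sets of Lemma 3.3 for the two maps
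$$\nabla\ell\big(\boldsymbol\theta(z)+(0,\vartheta)\big)-\nabla\ell(\boldsymbol\theta(z)),\qquad W(t,\mathbf y(z)+\eta)-W(t,\mathbf y(z)).$$

Let $a$ and $b_j$ be as in the statement. By Lemma 5.4, $(z(b_j)-z(a))/(b_j-a)\to Y(z(a))$. So $Y$ is tangent to $V$ at $z(a)$, and $z(a)\in V^\circ$. Hence $\tilde z(t)\in V^\circ\setminus V'$ for $t$ near $a$, and there $U(t,\eta)=\mathbf U(\tilde z(t),\eta)$.

Lemma 3.3 gives (5.8) for $|\vartheta|\le1$. For larger bounded $\vartheta$, it follows from Lipschitz continuity. Integrating (5.8) in $\vartheta$, and applying Lemma 3.3 to the second map, we obtain
$$|K(t,\vartheta)-K(t',\vartheta)|\le C|t-t'||\vartheta|^2,\qquad|U(t,\eta)-U(t',\eta)|\le C|t-t'||\eta|.\tag{5.12}$$

**Step 2: transport in time.** Let $\Theta=(\Theta^1,\Theta^2)\in\mathbb R^m\times\mathbb R$ be the lift of $Y$ given by Lemma 3.4, and put
$$\Xi(t,\eta)=\Theta^1\big(\tilde z(t),\eta,U(t,\eta)\big).$$
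By (3.2) and (5.12),
$$\Xi(t,0)=0,\qquad|\Xi(t,\eta)-\Xi(t',\eta')|\le C\big(|\eta-\eta'|+|t-t'||\eta|\big).\tag{5.13}$$
The lifted flow preserves $F_1$. So the flow of $\dot\eta=\Xi(t,\eta)$ preserves the constraint $(t,\tilde y(t)+\eta)\in X$, and $dU/dt=\Theta^2(\tilde z,\eta,U)$ along trajectories that satisfy this constraint. The lifted flow also preserves $F_2$, so $\Theta^2(z,\eta,0)=0$. Along these trajectories we therefore have
$$|dU/dt|\le C|U|.\tag{5.14}$$

**Step 3: the relative energy.** Along the minimizer, put
$$E=\langle K_\nu,\nu-\Xi(t,\eta)\rangle-K-U.$$
We claim that $E$ has a Lipschitz representative near $a$, with
$$|\dot E|\le C(|\vartheta|^2+|U|),\qquad E(a)=0.\tag{5.15}$$

Let $\Gamma(t,\cdot)$ solve $\Gamma_\sigma=\Xi(t+\sigma,\Gamma)$ with $\Gamma(t,0)=\eta(t)$. By (5.13) and Gronwall's lemma, both $\Gamma(t,\sigma)$ and $\Xi(t+\sigma,\Gamma(t,\sigma))$ are $O(|\eta(t)|)$. For the same reason, their increments between $t$ and $t'$, at fixed $\sigma$, are at most $C(|\eta(t)-\eta(t')|+|t-t'||\eta(t)|)$.

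Take a test function $\chi$ supported near $a$ and put $\tau(t)=t+\varepsilon\chi(t)$. Define $\eta_\varepsilon$ by
$$\eta_\varepsilon(\tau(t))=\Gamma(t,\varepsilon\chi(t))=\eta(t)+\int_0^{\varepsilon\chi(t)}\Xi(t+\sigma,\Gamma(t,\sigma))\,d\sigma.$$
By Step 2, $y_\varepsilon=\tilde y+\eta_\varepsilon$, extended by $y^*$, is a competitor. For almost every $t$,
$$
\begin{aligned}
\eta_\varepsilon(\tau)&=\eta+O(|\varepsilon\chi||\eta|),\\
\dot\eta_\varepsilon(\tau)&=\nu-\varepsilon\dot\chi\,(\nu-\Xi(t,\eta))+O(|\varepsilon\chi||\vartheta|)+o(\varepsilon),\\
\beta(\tau)&=\beta+O(|\varepsilon\chi||\vartheta|)+o(\varepsilon),\\
U(\tau,\eta_\varepsilon(\tau))&=U+O(|\varepsilon\chi||U|).
\end{aligned}
$$
The right sides are evaluated at $t$, and the last line comes from (5.14). The $O$-constants do not depend on $\chi$, and the terms $o(\varepsilon)/\varepsilon$ are uniformly bounded.

Change variables from $\tau$ to $t$ in the integral of $K+U$. By (5.12), the bound $|K_\vartheta|\le C|\vartheta|$ and dominated convergence,
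$$I(y_\varepsilon)-I(y^*)=-\varepsilon\int\dot\chi E\,dt+O\Big(|\varepsilon|\int|\chi|(|\vartheta|^2+|U|)\,dt\Big)+o(\varepsilon).$$
We also have $\dot y_\varepsilon(\tau(t))=\dot y^*(t)+O(\varepsilon)$. The same change of variables then gives $D_0(y_\varepsilon)=O(\varepsilon)$. Moreover $D(y_\varepsilon)\to0$, since $\dot y^*\circ\tau\to\dot y^*$ in $L^1$. The error in (5.2) is thus $o(\varepsilon)$. Using both signs of $\varepsilon$, we get
$$\Big|\int\dot\chi E\,dt\Big|\le C\int|\chi|(|\vartheta|^2+|U|)\,dt.$$
This proves the first part of (5.15). By Lemma 5.4, the mean of $|E|$ between $a$ and $b_j$ is $O(|b_j-a|^2)$, so $E(a)=0$.

**Step 4: there are no excursions.** Take $b=b_j$ with $j$ large, and put $H=Q+\int_\Delta|U|\,dt$. By (5.15), $|E|\le CH$ on $\Delta$. By strong convexity,
$$E+U\ge\alpha|\nu|^2-K(t,\eta,0,\beta)-C|\vartheta||\eta|\ge-CA^2.$$
So the negative part $U^-$ of $U$ is at most $CH$ on $\Delta$, and $\int_\Delta U^-dt\le CsH$. Combine this with the sharper form of (5.7):
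$$c_0Q+\int_\Delta|U|\,dt\le CA^2+2\int_\Delta U^-dt\le CsH.$$
For small $s$ this forces $H=0$. Hence $y^*=\tilde y$ and $\omega=\tilde\omega$ on $\Delta$.

On $\Delta$ we now have $u^*=(\mathbf v,\hat r\circ\boldsymbol\theta)\circ\tilde z$ a.e., and $\tilde z$ is an analytic curve in one component of $V^\circ$. So every interior point of $\Delta$ is regular. Apply this on each side of $a$ that contains infinitely many $b_j$. It follows that all but finitely many $b_j$ are regular. $\square$

We can now carry out the descent. Put $\Sigma_M=\Sigma\cap T_M\cap J$, which is compact if $J$ is small. Starting from the box $V_0$, put $V_{i+1}=V_i'$, with $\emptyset'=\emptyset$. We claim that
$$z\big(\Sigma_M^{(i)}\big)\subset V_i\qquad\text{for all }i.$$
This holds for $i=0$. Suppose that it holds for $i$. A point $a\in\Sigma_M^{(i+1)}$ is a limit of points $b_j\ne a$ of $\Sigma_M^{(i)}$. These points are singular and satisfy $z(b_j)\in V_i$, so Proposition 5.5 forces $z(a)\in V_{i+1}$. This proves the claim. Since $\dim V_0\le1+2k+2d$, we conclude that
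$$\Sigma_M^{(2k+2d+2)}=\emptyset.\tag{5.16}$$

It remains to assemble the strata. Define the compact sets
$$\Sigma_j=\{t\in\Sigma:(t,y^*(t))\in X^j\}\cup\{t_0,t_1\},\qquad0\le j\le m+1.$$
Then $\Sigma_{m+1}=\Sigma$, and $\Sigma_0$ is finite. Let $t^\circ\in\Sigma_{k+1}\setminus\Sigma_k$, and let $M$ be the stratum through $(t^\circ,y^*(t^\circ))$. Near $t^\circ$, the set $\Sigma_{k+1}$ coincides with $\Sigma\cap T_M$. Either $t^\circ$ is isolated in $T_M$, or (5.16) applies. In both cases $t^\circ\notin\Sigma_{k+1}^{(2k+2d+2)}$. Hence
$$\Sigma_{k+1}^{(2k+2d+2)}\subset\Sigma_k,\qquad0\le k\le m.$$
Since $\sum_{k=0}^m(2k+2d+2)=N$, we get $\Sigma^{(N)}\subset\Sigma_0$. Theorem 4.1 follows. $\square$
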